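# Sparse Markov representations of Gaussian fields at arbitrary locations: a doubling criterion for monotone isotropic spectra and Cholesky factors of linear size

Claude

*Autonomous unpublished manuscript*

**Summary.** The use of Gaussian Markov random fields (GMRFs) in geostatistics presupposes that the Gaussian field of interest has a good sparse representation at whatever locations are observed. We determine when this is so for stationary isotropic fields on $\mathbb R^d$ with a non-increasing spectral density $f$. A precision matrix with $\mathcal O(n)$ non-zero elements, within a constant factor of the true one in the Loewner order, exists at every set of $n$ locations if and only if $f$ is doubling, meaning that $f(t)/f(2t)$ is bounded.

In the doubling case the representation can be chosen to have a *Cholesky factor* with $\mathcal O(n)$ non-zero elements, also in the presence of independent measurement errors with arbitrary variances. If, in addition, the covariance is a scale mixture of Gaussian kernels, the constant factor can be taken to be $1+\varepsilon$. The same conclusion holds for non-stationary Matérn fields with smooth coefficients on closed manifolds. No auxiliary variables are used and nothing is assumed about the spacing of the locations. The representations are shown to exist; a fast method for finding them is not given.

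**Keywords:** Covariance functions, Gaussian Markov random fields, Scattered data, Sparse Cholesky factors, Spectral sparsification, Vecchia approximation.

## 1. Introduction

A Gaussian field (GF) observed at $n$ locations has a dense covariance matrix $\Sigma$, and direct evaluation of its likelihood takes $\mathcal O(n^3)$ operations. Two of the main remedies replace $\Sigma^{-1}$ by something sparse. The first uses a GMRF, which has a sparse precision matrix. Lindgren et al. (2011) constructed such matrices for Matérn fields by discretising a stochastic partial differential equation (SPDE). The second specifies a sparse triangular factor of the precision matrix (Vecchia, 1988; Datta et al., 2016), so that no factorisation is needed.

Lindgren et al. (2011, Sec. 1) set out a general strategy: specify a GF at the given locations, find a GMRF whose covariance is close to $\Sigma$, and compute with the GMRF. They point out that this requires such a GMRF to be available at any collection of locations, and that the size of the class of useful GMRF models is not understood. Two questions arise.

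(a) Which GFs have a sparse representation at every set of locations?

(b) When can the Cholesky factor of the representation be made sparse as well?

Existing answers are partial. Rozanov (1977) characterised the stationary fields that are exactly Markov in the continuum. Rue and Tjelmeland (2002) found numerically that many other covariances can be fitted on lattices, and Bolin and Kirchner (2020) extended the SPDE construction to fractional orders. Stein (2011) related the screening effect in kriging to the regularity of the spectrum. The closest result on (b) is due to Schäfer et al. (2021, Thm. 3.4), who obtain Kullback–Leibler error $\varepsilon$ with $\mathcal O\{n\log^d(n/\varepsilon)\}$ non-zero elements. Their error criterion is stronger than ours. However, their theorem concerns Green's functions of local elliptic operators with Dirichlet conditions, observed without noise, and its constants depend on how evenly the locations are spread.

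This paper answers both questions, with error measured in the Loewner order, for isotropic fields with a non-increasing spectral density. The two questions have the same answer: the density must be doubling. Thus the Markov property of the field, integer smoothness and power-law behaviour are all unnecessary.

Several ideas come from other subjects. The form $y^{\mathsf T}\Sigma^{-1}y$ is a trace norm in the sense of the Whitney extension problem. For Sobolev spaces with integrability exponent above $d$, Fefferman et al. (2014) expressed such norms through sparse functionals assisted by some dense ones. Shvartsman (2014) removed the dense ones for second derivatives in the plane, using the sparsification theorem of Batson et al. (2012); see also the recent preprint *Planar Sobolev extension and trace* (2026). Our Theorem 1 is a finiteness principle of this kind. Its lexicographic induction is inspired by Fefferman (2005), and the reduction to trees by Fefferman and Shvartsman (2018). Theorem 3 adapts the alternation of elimination and sparsification that Lee et al. (2015) used for graph Laplacians.

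Sec. 2 states the main results. Sec. 3 treats non-stationary fields on manifolds, Sec. 4 gives examples and Sec. 5 is a discussion. App. A contains the technical statements and App. B all the proofs.

## 2. Preliminaries and main results

### 2.1. Designs and representations

We consider covariance functions
$$r(u,u')=\int_{\mathbb R^d}e^{i\xi\cdot(u-u')}f(|\xi|)\,d\xi, \tag{1}$$
where $f:(0,\infty)\to[0,\infty)$ is non-increasing and not identically zero, and $f(|\cdot|)$ is integrable. An important subclass consists of the *scale mixtures*
$$r(u,u')=\int_{(0,\infty)}e^{-y|u-u'|^2}G(dy),\qquad f(t)=\int(4\pi y)^{-d/2}e^{-t^2/(4y)}G(dy), \tag{2}$$
with $G$ a finite positive measure. Up to an additive constant, these are the continuous isotropic covariances that are valid in every dimension (Schoenberg, 1938).

A *design* is a set $S$ of $n$ distinct locations together with error variances $\sigma_s^2\ge0$, $s\in S$. It is *noise-free* if all $\sigma_s$ vanish. Its covariance matrix is
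$$\Sigma=\{r(s,s')\}_{s,s'\in S}+\operatorname{diag}(\sigma_s^2),$$
which is positive definite. We write $\preceq$ for the Loewner order.

DEFINITION 1. *A symmetric matrix $Q$ is a $K$-representation of $\Sigma$ if $K^{-1}\Sigma^{-1}\preceq Q\preceq K\Sigma^{-1}$. It is* triangular of size $m$ *if, for some ordering of $S$, we have $Q=Z^{\mathsf T}Z$ with $Z$ lower triangular and $\sum_i n_i^2\le m$, where $n_i$ is the number of non-zero elements in row $i$ of $Z$.*

In the triangular case both $Z$ and $Q$ have at most $m$ non-zero elements. Density evaluation, simulation and solving $Qx=y$ then cost $\mathcal O(m)$.

A $K$-representation reproduces the variance of every linear combination within a factor $K$, however small that variance is. Hence every conditional variance is correct within a factor $K$. Kriging any variable from any others with the weights of $Q$ has mean square error at most $K^2$ times the optimum.

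### 2.2. Main result 1

We call $f$ *doubling*, with exponent $p>0$, if
$$f(t)\le 2^pf(2t)\qquad\text{for all }t>0. \tag{3}$$

MAIN RESULT 1. *For a covariance (1) with non-increasing $f$, the following are equivalent.*

*(i) $f$ is doubling.*

*(ii) There is a $K$ such that every noise-free design has a $K$-representation with at most $Kn$ non-zero elements.*

*(iii) There is a $K$ such that every design has a triangular $K$-representation of size $Kn$.*

In (ii) the non-zero elements may be placed anywhere. The failure of doubling therefore excludes all sparse precision matrices, including non-stationary and non-local ones. For smooth fields the failure is complete.

PROPOSITION 1. *Suppose that (1) is infinitely differentiable. For every $n$ and $K$ there is a noise-free design of $n$ points for which no $K$-representation has a zero element.*

### 2.3. Main result 2

For scale mixtures, the accuracy can be made arbitrarily good.

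MAIN RESULT 2. *Let $r$ be a scale mixture (2) whose spectral density satisfies (3). For every $\varepsilon\in(0,1)$, every design has a triangular $(1+\varepsilon)$-representation of size*
$$n\exp\{C\log^3(2/\varepsilon)\},$$
*where $C$ depends only on $d$ and $p$.*

We make four remarks.

(a) Scale mixtures obey a dichotomy. Either every accuracy $1+\varepsilon$ is attainable with a Cholesky factor of linear size, or no constant factor is attainable with any precision matrix of linear size.

(b) The bound does not involve the range, the variance, the noise levels or the geometry of $S$. Clusters, transects and nearly coincident points are allowed.

(c) The representation is a directed model of Vecchia type for the observations themselves, noise included.

(d) Neighbourhood sizes are bounded on average. Neighbours need not be the nearest points, and the graph may depend on the covariance and on the error variances.

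Necessity of (3) comes from the Turán–Nazarov inequality. A sparse row of $Q$ is a short exponential sum, which cannot be small on one frequency band and large on the next. For sufficiency, we first split every linear combination of the data into short ones, with bounded loss at all scales together (Theorem 1). Duality turns this into a sparse precision matrix (Theorem 2). Since a marginal of a design is again a design, we can then eliminate a fixed fraction of the variables and start afresh (Theorem 3).

## 3. Extension: non-stationary fields on manifolds

The sufficiency proof does not use stationarity. Let $\Omega$ be a smooth compact submanifold of $\mathbb R^d$ without boundary, of dimension $d_0$. Consider
$$(\kappa^2(u)-\nabla\cdot H(u)\nabla)^{\alpha/2}\{\tau(u)x(u)\}=\mathcal W(u),\qquad u\in\Omega,\quad\alpha>d_0/2, \tag{4}$$
where $\mathcal W$ is white noise, $\kappa$ and $\tau$ are smooth and positive, and $H$ is a smooth positive definite tensor. This includes the non-stationary model on the sphere of Lindgren et al. (2011) when its coefficients are smooth.

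COROLLARY 1. *The conclusion of Main Result 2 holds for (4), with $C$ depending on the model but not on the design.*

## 4. Examples

*Matérn fields* are scale mixtures with $f(t)\propto(\kappa^2+t^2)^{-\nu-d/2}$. They satisfy (3) with $p=2\nu+d$, so one constant serves all ranges and all $\nu$ below a given bound.

*Powered exponential* covariances $\exp(-|u-u'|^\gamma)$, $0<\gamma<2$, are scale mixtures. Their spectral densities are continuous, positive and asymptotic to a multiple of $t^{-d-\gamma}$ (Blumenthal and Getoor, 1960), and hence doubling.

*Sums and mixtures.* Inequality (3) is preserved, with the same $p$, under rescaling and positive mixing. Any sum of Matérn fields with bounded smoothness is therefore represented by a single GMRF, at a cost independent of the number of components. The generalised Cauchy covariances $(1+|u-u'|^\gamma)^{-\beta}$, $0<\gamma<2$, $\beta>0$, are gamma mixtures of powered exponentials. They are covered for every $\beta$, including the cases with long memory.

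*Gaussian and rational quadratic* covariances, which have $\gamma=2$ above, fall under Proposition 1.

## 5. Discussion

Among isotropic fields with monotone spectra, one inequality decides whether sparse Markov representations exist at all sets of locations. When it holds, directed representations achieve the same linear order of size as undirected ones.

The results have clear limits. The proof uses a separation argument and gives very large constants, so it does not replace the explicit SPDE construction in practice. The guarantee is relative accuracy in every direction, which does not imply a small total variation distance at fixed $\varepsilon$. It remains open whether the factor can be found in nearly linear time, and whether one sparse graph can serve a whole parametric family. We also do not know the right criterion for non-monotone or space-time spectra.

## A. Technical statements

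### A.1. Multiscale covariances

For a finitely supported $\mu$, write $\hat\mu(\xi)=\sum_s\mu(s)e^{i\xi\cdot s}$.

DEFINITION 2. *Let $b>0$, and let $M$ and $N$ be the least integers with $M+1>b+d/2$ and $N>2b+d$. A covariance $r$ on $\Omega\subset\mathbb R^d$ is* multiscale, *with constants $(b,L)$, if there are numbers $w_j\ge0$, $j\in\mathbb Z$, not all zero, with $w_{j+1}\ge2^{-b}w_j$, such that the following hold.*

*(M1) On $\Omega\times\Omega$ we have an absolutely convergent sum $r=\sum_jr_j$, where the $r_j$ are smooth and symmetric on $\mathbb R^d\times\mathbb R^d$ and*
$$|\partial_u^\beta\partial_{u'}^\gamma r_j(u,u')|\le Lw_j^2\,2^{j(|\beta|+|\gamma|)}(1+2^j|u-u'|)^{-d-1},\qquad|\beta|,|\gamma|\le M+1.$$

*(M2) For every real $\mu$ with finite support in $\Omega$,*
$$\int|\hat\mu|^2f_w\,d\xi\le L\sum_{s,s'}\mu(s)\mu(s')r(s,s'),\qquad f_w(\xi)=\sum_j2^{-jd}w_j^2(1+2^{-j}|\xi|)^{-N}.$$

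LEMMA 1. *A scale mixture satisfying (3) is multiscale, with constants depending only on $d$ and $p$. The covariance of (4) is multiscale.*

### A.2. Sparse decompositions on forests

A *scaled forest* is a finite rooted forest in which each node $v$ has a centre $u_v\in\mathbb R^d$ and a scale $t_v>0$, the scale of a parent being twice that of its children. Each leaf $\lambda$ has a location $s_\lambda$, with $|s_\lambda-u_v|_\infty\le N_0t_v$ whenever $\lambda$ is below $v$. Here "below" includes equality, and different leaves may have the same location.

For a scalar or $\mathbb R^n$-valued function $x$ on the leaves and a base point $o\in\mathbb R^d$, define the moments and seminorms
$$x[\gamma]=\sum_\lambda x(\lambda)(s_\lambda-o)^\gamma,\qquad\|x\|_{o,t}=\max_{|\gamma|\le M}t^{-|\gamma|}\,|x[\gamma]|.$$
Let $x|_v$ be the restriction of $x$ to the leaves below $v$, and put $\|x\|_v=\|x|_v\|_{u_v,t_v}$. We call $x$ *$k$-sparse* if it has at most $k$ non-zero values.

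THEOREM 1 (SPARSE DECOMPOSITION). *There are $k$ and $C$, depending only on $d$, $M$ and $N_0$, with the following property. For all weights $\omega_v\ge0$, all $\eta>0$ and every $\mathbb R^n$-valued $\mu$ on the leaves, there is a finite decomposition $\mu=\sum_ix_ie_i^{\mathsf T}$, with $x_i$ scalar and $k$-sparse and $e_i\in\mathbb R^n$, such that*
$$\sum_i|e_i|\sum_v\omega_v\|x_i\|_v\le C\sum_v\omega_v(\|\mu\|_v+\eta).$$

### A.3. Precision matrices and their factors

THEOREM 2 (SPARSE PRECISION). *For a multiscale covariance there is $c=c(d,b,L)$ such that, for all $\delta\in(0,1/2]$, every design in $\Omega$ has a $(1+\delta)$-representation with at most $\delta^{-c}n$ non-zero elements.*

THEOREM 3 (SPARSE FACTOR). *Let $\Sigma$ be any positive definite $n\times n$ matrix. Suppose that, for all $\delta\in(0,1/2]$, every principal submatrix $\Sigma_I$ has a $(1+\delta)$-representation with at most $\delta^{-c}|I|$ non-zero elements. Then, for all $\varepsilon\in(0,1)$, $\Sigma$ has a triangular $(1+\varepsilon)$-representation of size $n\exp\{C\log^3(2/\varepsilon)\}$, where $C=C(c)$.*

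## B. Proofs

Letters introduced inside a proof are local to it. Unnumbered constants $C$ and $c$ may change from line to line, except for the exponent $c$ in Theorems 2 and 3.

### B.1. Necessity

We use the inequality of Nazarov (1994). If $P$ is a linear combination of $k$ functions $e^{i\theta x}$ with $\theta$ real, and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|P|\le(C|I|/|E|)^{k-1}\sup_E|P|, \tag{5}$$
with $C$ absolute. It follows that a combination $P$ of $k$ functions $e^{i\xi\cdot s}$ on $\mathbb R^d$ satisfies, for $\vartheta\ge1$,
$$\sup_{|\xi|\le\vartheta t}|P(\xi)|^2\le C(k,d,\vartheta)\,t^{-d}\int_{|\xi|\le t}|P|^2d\xi. \tag{6}$$
Indeed, $|P|^2$ is at most twice its mean on at least half of the ball $|\xi|\le t$. In polar coordinates about any point of the larger ball, some ray meets this half in a set of length at least $c(d,\vartheta)t$, and (5) applies on that ray.

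Let $Q$ be a $K$-representation, and let $q$ be its $i$th row divided by $Q_{ii}$. Since $Q\Sigma Q\preceq KQ$ and $Q_{ii}\ge K^{-1}(\Sigma^{-1})_{ii}$,
$$q_i=1,\qquad q^{\mathsf T}\Sigma q\le K/Q_{ii}\le K^2\min\{x^{\mathsf T}\Sigma x:x_i=1\}. \tag{7}$$

PROOF (MAIN RESULT 1, (ii) IMPLIES (i)). Constants depend only on $d$ and $K$. Put $T(t)=\int_{|\xi|>t}f(|\xi|)d\xi$. For $a>0$, let $S$ be a cube of $n$ points in the lattice $a^{-1}\mathbb Z^d$, and let $Q$ be given by (ii). With $\Pi=[-\pi a,\pi a]^d$,
$$x^*\Sigma x=\int_\Pi|\hat x|^2f_a,\qquad\int_\Pi|\hat x|^2=|\Pi|\,|x|^2,\qquad f_a(\theta)=\sum_{m\in\mathbb Z^d}f(|\theta+2\pi am|).$$

*Step 1: the tail is doubling.* The set $E=\{\theta\in\Pi:|\theta|>a\}$ fills more than half of $\Pi$, and $\int_Ef_a\le T(a)$. The Fejér means of $1_E|\Pi|/|E|$ are bounded by $2$ and are transforms of finite filters with central coefficient $1$. By dominated convergence, for any $\eta>0$ one of these filters has variance at most $4T(a)+\eta$.

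At least half of the rows of $Q$ have at most $2K$ non-zero elements. For large $n$, the filter fits inside $S$ when centred at one of these rows. By (7), that row satisfies $q^{\mathsf T}\Sigma q\le K^2\{4T(a)+\eta\}$.

On the other hand $\sup_\Pi|\hat q|\ge1$, because $q_i=1$. Taking $t=a/2$ in (6) gives $q^{\mathsf T}\Sigma q\ge f(t)\int_{|\xi|\le t}|\hat q|^2\ge ct^df(t)$. Since $T(t)-T(2t)\le Ct^df(t)$, we conclude that
$$t^df(t)\le CT(2t),\qquad T(t)\le CT(2t),\qquad t>0. \tag{8}$$
In particular $T$ and $f$ are everywhere positive.

*Step 2: choice of lattice.* Fix $t$. If $T(3t)<(3t)^df(2t)$, then (8) gives $f(t)\le Cf(2t)$ directly. Otherwise choose $a\ge3t$, by continuity, so that
$$\tau:=T(a)=a^df(2t).$$
Tile $\mathbb R^d$ by translates of $\Pi$ centred at the points $\theta+2\pi am$. Monotonicity and (8) give
$$|\Pi|f_a(\theta)\ge\int_{|\xi|>\pi a\sqrt d}f(2|\xi|)\,d\xi\ge c\tau.$$
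Hence $\Sigma\succeq c\tau I$ and $\|\tau Q\|\le C$.

Now let $2t<|\theta|<3t$. For $m\ne0$, the value $f(|\theta+2\pi am|)$ is at most the mean of $f(|\cdot|)$ over the ball of radius $a$ that touches this point from the side of the origin. These balls are disjoint and lie in $|\xi|>a$. Thus $f_a(\theta)\le f(2t)+Ca^{-d}T(a)\le Cf(2t)$.

*Step 3: plane waves.* Let $e_\xi=(e^{i\xi\cdot s})_{s\in S}$, and let $\Phi_n$ be the Fejér kernel of the cube, normalised to have integral one on $\Pi$. Then
$$n^{-1}e_\xi^*\Sigma e_\xi=|\Pi|(\Phi_n*f_a)(\xi),\qquad n^{-1}e_\xi^*\Sigma^{-1}e_\xi\le|\Pi|^{-1}(\Phi_n*f_a^{-1})(\xi).$$
The inequality follows by applying Cauchy–Schwarz to the Parseval formula for $x^*e_\xi$. Both convolutions converge in $L^1(\Pi)$.

For large $n$ there is therefore a $\xi_1$, with $2t<|\xi_1|<3t$, such that $e_{\xi_1}^*\Sigma e_{\xi_1}\le Cn\tau$. Since $(e^*\Sigma e)(e^*\Sigma^{-1}e)\ge n^2$ for $e=e_{\xi_1}$, the functions $P_i(\xi)=(\tau Qe_\xi)_i$ satisfy
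$$n^{-1}\sum_i|P_i(\xi_1)|\ge n^{-1}\tau\,e_{\xi_1}^*Qe_{\xi_1}\ge c_0>0.$$
Also $\sum_i|P_i(\xi)|^2\le C\tau e_\xi^*Qe_\xi$, and $f_a\ge f(t)$ on $|\xi|\le t$. Hence
$$t^{-d}\int_{|\xi|\le t}n^{-1}\sum_i|P_i|^2d\xi\le Cf(2t)/f(t)+o(1),\qquad n\to\infty.$$
At most $Kn/k$ rows have more than $k$ non-zero elements. Because $\|\tau Q\|\le C$, they contribute at most $C(K/k)^{1/2}$ to $n^{-1}\sum_i|P_i(\xi_1)|$. Fix $k$ so that this is at most $c_0/2$, and apply (6) to the other rows. This gives $c_0^2/4\le Cf(2t)/f(t)+o(1)$, which proves (3). □

PROOF (PROPOSITION 1). Let $n\ge2$, and take $n$ points with spacing $h$ on the first axis. All moments of $f$ are finite, so the difference of order $n-1$ shows that the minimum in (7) is $\mathcal O(h^{2n-2})$.

Suppose that row $i$ has a zero. Then $\hat q$ is a sum of at most $n-1$ exponentials in the first coordinate of $\xi$, with supremum at least $1$ on $[-\pi/h,\pi/h]$. Fix $t$ with $f(t\sqrt d)>0$. By (5), $\int_{-t}^t|\hat q|^2\ge ch^{2n-4}$, and so $q^{\mathsf T}\Sigma q\ge ch^{2n-4}$, with $c$ independent of $h$. This contradicts (7) for small $h$. □

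### B.2. Multiscale covariances

PROOF (LEMMA 1). For (2), let $r_j$ be the part of the integral over $[4^j,4^{j+1})$, and let $m_j$ be the $G$-measure of this interval. Put
$$b=p,\qquad w_j^2=\sum_{i\le j}4^{-b(j-i)}m_i.$$
Then $w_{j+1}\ge2^{-b}w_j$, and (M1) holds because $m_j\le w_j^2$. Since $N>2b+d$, summing over $j\ge i$ gives
$$f_w(\xi)\le C\sum_im_i2^{-id}(1+2^{-i}|\xi|)^{-2b-d}.$$
By (2), $\sum_{2^i\ge t}m_i2^{-id}\le Cf(t)$. This bounds the terms with $2^i\ge|\xi|$. For the other terms it gives, together with (3),
$$m_i2^{-id}\le Cf(2^i)\le C(2^{-i}|\xi|)^pf(|\xi|),$$
and the resulting geometric series converges. Thus $f_w\le Cf$, which gives (M2).

For (4), put $b=\nu=\alpha-d_0/2$, with $w_j=2^{-j\nu}$ for $j\ge0$ and $w_j=0$ for $j<0$. Then $f_w\le C(1+|\xi|)^{-2\nu-d}$. The covariance form is equivalent to the squared norm of $H^{-\alpha}(\Omega)$. The restriction map $H^{\nu+d/2}(\mathbb R^d)\to H^\alpha(\Omega)$ is bounded, and its dual gives (M2).

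The covariance operator is pseudo-differential of order $-2\alpha$ (Seeley, 1967). Cut its symbol into dyadic frequency shells in a finite atlas, and put the smooth remainder into $r_0$. Integration by parts gives the bounds in (M1) on $\Omega\times\Omega$. Extend $r_j$ in each variable by nearest-point projection onto $\Omega$, multiplied by a smooth cut-off at distance $c2^{-j}$ from $\Omega$, and symmetrise. These operations preserve the bounds. □

### B.3. Sparse decomposition

PROOF (THM. 1). Let $D$ be the number of multi-indices with $|\gamma|\le M$, and put $R=D(D+1)^M$. By the binomial formula there is $C_1\ge1$ such that $\|x\|_{o,t_v}\le C_1\|x\|_{o',t_v}$ whenever each of $o,o'$ is either $u_v$ or the location of a leaf below $v$. Set
$$A=2(D+1),\qquad P=\lceil16C_1D2^DA^R\rceil,\qquad N_1=D^2P^{2R+2},\qquad k_q=(N_1+D)^q.$$
For $x$ supported below $v$, define the seminorm $c_v(x)=\sum\omega_{v'}\|x\|_{v'}$, the sum being over the nodes strictly below $v$. An index is *dominant* for $x$ at scale $t$ if it attains the maximum in $\|x\|_{o,t}>0$.

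We build the decomposition from the leaves upwards.

*Stacks.* A stack at $v$ has a base point $o$, which is the location of a leaf below $v$, and a rate $\rho\ge0$. It also has a non-empty list $(\psi_1,\beta_1),\dots,(\psi_h,\beta_h)$ of scalar functions supported below $v$ and multi-indices, with $|\beta_1|\le\dots\le|\beta_h|\le M$. We require:

- (S1) $\beta_i$ is dominant for $\psi_i$ at scale $t_v$, and $\psi_i[\beta_l]=0$ for $l<i$;
- (S2) $c_v(\psi_i)\le\rho\|\psi_i\|_{o,t_v}$;
- (S3) $\psi_i$ is $k_{q_i}$-sparse, where $q_i=\sum_{l\le i}(D+1)^{M-|\beta_l|}$.

The $\beta_i$ are distinct, so $h\le D$ and the *rank* $q=q_h$ is at most $R$. An initial segment of a stack is a stack. To *push* $(\psi,\gamma)$ means to delete the entries with $|\beta_i|>|\gamma|$ and then append $(\psi,\gamma)$. A push increases the rank, because the deleted entries contribute at most $D(D+1)^{M-|\gamma|-1}$.

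*States.* A *live term* at $v$ is a product $xe^{\mathsf T}$, with $e\neq0$, equipped with a stack of some rank $q$. The scalar function $x$ is supported below $v$, is $k_q$-sparse, and satisfies
$$\|x\|_{o,t_v}>0,\qquad c_v(x)\le\rho\|x\|_{o,t_v},\qquad x[\beta_i]=0\quad(i<h).$$
Its *mass* is $|e|\,\|x\|_{o,t_v}$, and its *budget* is $\rho$ times its mass.

A *finished term* is a $k_{R+1}$-sparse $\mathbb R^n$-valued function $y$, supported below $v$, whose moments of order at most $M$ all vanish. It has mass zero, budget $c_v(y)$ and rank $R+1$.

A *state* at $v$ is a finite collection of terms with sum $\mu|_v$. Its *potential* is the sum over its terms of $A^{-\text{rank}}\times\text{budget}$.

At a leaf $\lambda$ with $\mu(\lambda)\ne0$ we start with $x=1_\lambda$, $e=\mu(\lambda)$, $o=s_\lambda$, $\rho=0$ and the list $(x,0)$. Other leaves start empty. The initial potential is zero.

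*Merging.* We show that any state at $v$ can be changed, without increasing its potential, into one with
$$\text{total mass}\le2P^{R+1}(\|\mu\|_v+\eta). \tag{9}$$
Let $m_q$ be the total mass of rank $q$, and choose $q$ to maximise $P^qm_q$. The total mass $m$ of ranks at most $q$ is then at most $P^Rm_q$, and that of higher ranks is at most $2m_q/P$. If $m_q\le P(\|\mu\|_v+\eta)$, then (9) holds. Suppose otherwise.

Let $Y$ be the sum of the live terms of rank at most $q$, and let $W$ be their total budget. Among the terms of rank $q$, choose one with the least rate $\rho_*$, so that $\rho_*m_q\le W$. Call its stack the *leading stack*, and write $\|\cdot\|=\|\cdot\|_{o,t_v}$ with its base point. Since $Y$ equals $\mu|_v$ minus the remaining terms, $\|Y\|\le3C_1m_q/P$.

We now use Maurey's sampling argument (Pisier, 1981). Draw $N_1$ of the terms of $Y$ independently, with probabilities proportional to mass. Divide each by its probability, and let $y$ be their average. Then $y$ is $N_1k_q$-sparse and
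$$\mathsf Ey=Y,\qquad\mathsf E\,c_v(y)\le W,\qquad\mathsf E\|y\|\le\|Y\|+DC_1m/\sqrt{N_1}\le4C_1m_q/P. \tag{10}$$
The last bound follows by estimating the variance of each of the $D$ moments.

We turn each outcome $y$ into terms. Choose an orthonormal basis $(e_l)$ of the span of its moment vectors, and write $y=\sum_ly^le_l^{\mathsf T}+y^\perp$. There are at most $D$ scalar components $y^l$, and $y^\perp$ is a finished term. Orthogonal projection increases neither $c_v$ nor $\|\cdot\|$.

From $y^l$ subtract multiples $\tau_i\psi_i$ of the functions in the leading stack, in order, to annihilate the moments $\beta_1,\dots,\beta_h$. By (S1), each subtraction preserves the earlier zeros and at most doubles the norm. Thus
$$y^l=y'+\sum_i\tau_i\psi_i,\qquad\|y'\|\le2^D\|y\|,\qquad\sum_i\|\tau_i\psi_i\|\le2^D\|y\|,$$
and $y'$ is $k_{q+1}$-sparse. Each non-zero $\psi_i(\tau_ie_l)^{\mathsf T}$ becomes a live term, with the first $i$ entries of the leading stack and rate $\rho_*$.

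If $\|y'\|=0$, then $y'e_l^{\mathsf T}$ is finished. Otherwise push $(y',\gamma)$ onto the leading stack, with $\gamma$ dominant for $y'$, and use the rate $\max\{\rho_*,c_v(y')/\|y'\|\}$. This makes $y'e_l^{\mathsf T}$ a live term. In both cases its rank exceeds $q$ and, by (S2), its budget is at most $c_v(y)+2^D\rho_*\|y\|$.

Replace the terms of $Y$ by all these new terms, each multiplied by the probability of its outcome. The potential removed is at least $A^{-q}W$. By (10), the potential added is at most
$$A^{-q-1}(D+1)W+2D2^D\rho_*\mathsf E\|y\|\le\tfrac12A^{-q}W+8C_1D2^DW/P\le A^{-q}W.$$
The mass removed is at least $m_q$, and the mass added is at most $2D2^D\mathsf E\|y\|\le m_q/2$. Each repetition therefore lowers the total mass by at least $P\eta/2$, so (9) is reached in finitely many steps.

*Moving to the parent.* Let $v^+$ be the parent of $v$, and put $t=t_v$. Finished terms keep their budgets. For a live term, keep $o$, omit it from the notation, and set
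$$\rho^+=(\rho+C_1\omega_v)\|x\|_t/\|x\|_{2t}.$$
Then $c_{v^+}(x)\le\rho^+\|x\|_{2t}$, and the budget increases by $C_1\omega_v$ times the old mass.

Let $\gamma$ be dominant for $x$ at scale $2t$. We have $\|x\|_t\ge2^{|\gamma|}\|x\|_{2t}$ and $\|\psi_i\|_t\le2^{|\beta_i|}\|\psi_i\|_{2t}$. Hence every entry with $|\beta_i|\le|\gamma|$ satisfies
$$c_{v^+}(\psi_i)\le(\rho+C_1\omega_v)\|\psi_i\|_t\le\rho^+\|\psi_i\|_{2t}.$$
The stack is repaired in two steps.

1. If $|\gamma|<|\beta_h|$, push $(x,\gamma)$. This deletes the old last entry, so $x$ vanishes at all the retained indices. Whether or not a push was made, (S2) now holds at $v^+$.
2. If some $\beta_i$ is no longer dominant for $\psi_i$ at scale $2t$, take the first such $i$ and an index $\gamma'$ that is dominant there. Doubling the scale cannot favour an index of equal or higher degree, so $|\gamma'|<|\beta_i|$. Push $(\psi_i,\gamma')$. Only entries before $i$ are retained, so (S1) now holds at $v^+$.

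Pushes increase the rank, so the sparsity requirements remain true. Also $x$ still vanishes at every index but the last. We have obtained a live term at $v^+$ of no smaller rank.

*Conclusion.* At each node, take the union of the states moved up from its children, merge until (9) holds, and move up. At a root, move to a fictitious parent. The move from $v$ increases the potential by at most $2C_1P^{R+1}\omega_v(\|\mu\|_v+\eta)$.

At the end, the budget of each term $y$ is at least $\sum_v\omega_v\|y\|_v$, and the total budget is at most $A^{R+1}$ times the potential. Finally, split each finished term along an orthonormal basis of the span of its values. This multiplies its cost by at most $k=k_{R+1}$. □

### B.4. Sparse precision

PROOF (THM. 2). Constants depend only on $d$, $b$ and $L$. It suffices to obtain accuracy $1+C\delta$ for small $\delta$.

*Step 1: a forest of B-splines.* Let $\theta$ be the tensor-product B-spline of order $N_0=N+2$. It is non-negative, of class $C^N$, and supported on $[0,N_0]^d$. For $z=(j,l)\in\mathbb Z\times\mathbb Z^d$, put
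$$\theta_z(u)=\theta(2^ju-l),\qquad u_z=2^{-j}l,\qquad t_z=2^{-j}.$$
Each level $j$ is a partition of unity. The refinement equation reads $\theta_z=\sum_{z'}c_{zz'}\theta_{z'}$, over $z'$ of level $j+1$, where $c_{zz'}\ge0$ and $\sum_zc_{zz'}=1$.

Choose levels $j_0<J$ so that no B-spline of level $J$ has two points of $S$ in its support, and so that
$$\Sigma'=\Big\{\sum_{j_0\le j\le J}r_j(s,s')\Big\}+\operatorname{diag}(\sigma_s^2)$$
is within a factor $1+\delta$ of $\Sigma$ in the Loewner order. This is possible since $\Sigma$ is positive definite. Let $\mathcal Z$ be the finite set of $z$ with level in $[j_0,J]$ and $\theta_z\not\equiv0$ on $S$.

The nodes of the forest are the chains $v=(z_{j_0},\dots,z_j)$ in $\mathcal Z$ with $\pi_v=\prod_ic_{z_iz_{i+1}}>0$. The parent of a chain is obtained by dropping its last element. If $v$ ends at $z$ we write $v\to z$, and give $v$ the centre and scale of $z$. Then $\sum_{v\to z}\pi_v=1$. A leaf $\lambda\to z$ has level $J$, and $s_\lambda$ is the unique point of $S$ with $\theta_z(s_\lambda)>0$. Supports are nested along chains, so this is a scaled forest.

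For $x$ on the leaves, put $\bar x(s)=\sum_{s_\lambda=s}x(\lambda)$. Define a non-negative vector $a(x)$, indexed by $\mathcal Z\cup S$, by
$$a_z(x)=w_j\sum_{v\to z}\|x\|_v\quad(z\text{ of level }j),\qquad a_s(x)=\sigma_s\sum_{s_\lambda=s}|x(\lambda)|.$$

*Step 2: lifting.* Given $\mu:S\to\mathbb R^n$, set $\tilde\mu(\lambda)=\pi_\lambda\theta_z(s_\lambda)\mu(s_\lambda)$ for $\lambda\to z$. By refinement, $\bar{\tilde\mu}=\mu$, and for $v\to z$ the function $\tilde\mu|_v$ has the same moments as $\pi_v\theta_z\mu$. Therefore $a_s(\tilde\mu)=\sigma_s|\mu(s)|$ and
$$a_z(\tilde\mu)^2\le w_j^2\sum_{|\gamma|\le M}\Big|\sum_s\mu(s)\phi_\gamma(2^js-l)\Big|^2,\qquad\phi_\gamma(u)=u^\gamma\theta(u).$$
We have $|\hat\phi_\gamma(\xi)|\le C(1+|\xi|)^{-N}$ with $N>d$. Parseval's identity in $l$, followed by Cauchy–Schwarz on the periodisation, gives
$$\sum_l\Big|\sum_s\mu(s)\phi_\gamma(2^js-l)\Big|^2\le C2^{-jd}\int|\hat\mu(\xi)|^2(1+2^{-j}|\xi|)^{-N}d\xi.$$
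Summing over $j$ and applying (M2) to each coordinate of $\mu$, we obtain
$$|a(\tilde\mu)|^2\le C\operatorname{tr}(\mu^{\mathsf T}\Sigma'\mu). \tag{11}$$

*Step 3: covariances.* We claim that there is a matrix $A$ with non-negative elements and $\|A\|\le C$ such that, for scalar $x$ and $x'$,
$$|\bar x^{\mathsf T}\Sigma'\bar x'|\le a(x)^{\mathsf T}A\,a(x'). \tag{12}$$
Fix a level $j$ and a smooth function $\phi$. Let $|\phi|_z$ be the maximum of $t_z^{|\gamma|}|\partial^\gamma\phi|$ over $|\gamma|\le M+1$ and the support of $\theta_z$. Let $T_v$ be the Taylor polynomial of $\phi$ of degree $M$ at $u_v$. Along the ancestors $v_j,\dots,v_J=\lambda$ of a leaf, write
$$\phi=T_{v_j}+\sum_{i>j}(T_{v_i}-T_{v_{i-1}})+(\phi-T_\lambda).$$
Suppose that $v_j\to z$. By Taylor's theorem, pairing the polynomial of level $i$ with $x|_{v_i}$ gives at most $C2^{-(i-j)(M+1)}|\phi|_z\|x\|_{v_i}$. The remainder at $s_\lambda$ obeys the same bound with $i=J$. Since $w_j\le2^{b(i-j)}w_i$,
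$$w_j\Big|\sum_s\bar x(s)\phi(s)\Big|\le C\sum_{z\text{ of level }j}|\phi|_z\,g_z(x),\qquad g_z(x)=\sum_{i\ge j}2^{-(i-j)(M+1-b)}\sum_{z'}a_{z'}(x).$$
The inner sum is over those $z'$ of level $i$ whose support lies in that of $z$.

For fixed $i-j=m$, this incidence matrix has row sums at most $C2^{md}$ and column sums at most $C$. Since $M+1>b+d/2$, the map $a\mapsto g$ has bounded norm. Applying the last display in both variables of $r_j$, and using (M1), we get
$$\Big|\sum_{s,s'}\bar x(s)\bar x'(s')r_j(s,s')\Big|\le C\sum_{l,l'}(1+|l-l'|)^{-d-1}g_{(j,l)}(x)\,g_{(j,l')}(x').$$
The noise contributes at most $\sum_sa_s(x)a_s(x')$. Summation over $j$ proves (12).

*Step 4: duality.* Let $k$ be as in Theorem 1. We claim that, for a large constant $\Lambda_0$, there are finitely many $k$-sparse scalar functions $x_i$ with
$$\sum_i\bar x_i\bar x_i^{\mathsf T}\succeq\Sigma'^{-1},\qquad\sum_ia(x_i)a(x_i)^{\mathsf T}\preceq\Lambda_0I. \tag{13}$$
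The pairs of sums on the left form a convex cone. If (13) fails, the separation theorem gives positive semidefinite $U$ and $V$, not both zero, such that every finite family satisfies
$$\sum_i\big\{|U^{1/2}\Sigma'^{1/2}\bar x_i|^2-a(x_i)^{\mathsf T}Va(x_i)\big\}\le\operatorname{tr}U-\Lambda_0\operatorname{tr}V.$$
The empty family gives $\operatorname{tr}U\ge\Lambda_0\operatorname{tr}V$, so $U\ne0$. Let $\zeta$ be the vector of square roots of the diagonal of $V$. Scaling a single $k$-sparse $x$ gives
$$|U^{1/2}\Sigma'^{1/2}\bar x|\le\{a(x)^{\mathsf T}Va(x)\}^{1/2}\le\zeta^{\mathsf T}a(x).$$
At a leaf, $\|x\|_\lambda$ is a fixed positive multiple of $|x(\lambda)|$. Hence $\zeta^{\mathsf T}a(x)=\sum_v\omega_v\|x\|_v$ for some weights $\omega_v\ge0$, for both scalar and vector-valued $x$.

Take $\mu=\Sigma'^{-1/2}U^{1/2}$, with its rows as values, and decompose $\tilde\mu=\sum_ix_ie_i^{\mathsf T}$ by Theorem 1. Then $\mu=\sum_i\bar x_ie_i^{\mathsf T}$, and so
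$$\operatorname{tr}U=\sum_ie_i^{\mathsf T}U^{1/2}\Sigma'^{1/2}\bar x_i\le\sum_i|e_i|\,\zeta^{\mathsf T}a(x_i)\le C\zeta^{\mathsf T}a(\tilde\mu)+C\eta\sum_v\omega_v.$$
Let $\eta\to0$. By (11), $\operatorname{tr}U\le C(\operatorname{tr}V\operatorname{tr}U)^{1/2}$. This is a contradiction when $\Lambda_0>C^2$.

*Step 5: improving the accuracy.* Let $B$ have rows $\bar x_i^{\mathsf T}$, and put $\Gamma=B\Sigma'B^{\mathsf T}$. Write $|\Gamma|$ for the matrix of absolute values. By (12) and (13), $\|\,|\Gamma|\,\|\le\Lambda$ for a constant $\Lambda\ge1$. Consequently $\Sigma'^{1/2}B^{\mathsf T}B\Sigma'^{1/2}$ has its spectrum in $[1,\Lambda]$.

Truncate the binomial series of $y^{-1/2}$ in powers of $1-y/\Lambda$ at a degree $m\le C\log(1/\delta)$. This gives a polynomial $\varphi$ with $|y\varphi(y)^2-1|\le\delta$ on $[1,\Lambda]$. The coefficients of the series lie in $[0,1]$, so $H=\varphi(\Gamma)$ satisfies
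$$(1-\delta)\Sigma'^{-1}\preceq B^{\mathsf T}H^2B\preceq(1+\delta)\Sigma'^{-1},\qquad\|\,|H|\,\|\le h:=2^{m+1}\le\delta^{-C}.$$
The positive vector $\chi=\sum_{i\ge0}\{|H|/(2h)\}^i\mathbf 1$ satisfies $|H|\chi\le2h\chi$ elementwise.

For each non-zero row $i$ of $H$, draw an index $l$ with probability $p_{il}=|H_{il}|\chi_l/(|H|\chi)_i$. Let $Y_i$ be $H_{il}/p_{il}$ times the $l$th unit vector. Then $\mathsf EY_i$ is row $i$ of $H$, and $\sum_i\mathsf EY_iY_i^{\mathsf T}$ is diagonal with elements at most $4h^2$. The average $\bar Y_i$ of $q=\lceil4h^2\Lambda/\delta\rceil$ independent copies therefore satisfies
$$H^2\preceq\sum_i\mathsf E\bar Y_i\bar Y_i^{\mathsf T}\preceq H^2+(\delta/\Lambda)I.$$
It follows that $\sum_i\mathsf E(B^{\mathsf T}\bar Y_i)(B^{\mathsf T}\bar Y_i)^{\mathsf T}$ is a $(1+C\delta)$-representation of $\Sigma$. It is a finite sum of outer products of $kq$-sparse vectors.

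By Batson et al. (2012, Thm. 3.1), any finite sum of matrices $yy^{\mathsf T}$, $y\in\mathbb R^n$, lies within factors $(1\pm\delta)^2$ of a non-negative combination of at most $\lceil n/\delta^2\rceil$ of its terms. The resulting matrix has at most $(kq)^2\lceil n/\delta^2\rceil\le\delta^{-C}n$ non-zero elements. □

### B.5. Sparse factor

PROOF (THM. 3). Constants depend only on $c$, and $\delta$ is sufficiently small. We first show that every non-empty index set $I$ splits as $E\cup F$, with $|F|\ge2^{-c-3}|I|$, in such a way that
$$|Zx|^2+x_E^{\mathsf T}\Sigma_E^{-1}x_E \tag{14}$$
is a $(1+C\delta)$-representation of $\Sigma_I$. Here $Z$ has one row for each $i\in F$. In a suitable ordering of $F$, that row involves only $x_i$, earlier variables in $F$, and $x_E$. It has at most $\exp\{C\log^3(1/\delta)\}$ non-zero elements.

*Step 1: choice of $F$.* Take representations $Q^0$ and $Q$ of $\Sigma_I$ with accuracies $3/2$ and $1+\delta$. At least half of the indices have at most $4\cdot2^c$ non-zero elements in their row of $Q^0$, and at most $D=4\delta^{-c}$ in their row of $Q$. Among these, choose greedily a set $F$ on which $Q^0$ is diagonal. Then $|F|\ge2^{-c-3}|I|$, a fraction that does not depend on $\delta$.

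Rescale the variables so that $Q^0_{FF}$ is the identity. Then $A=Q_{FF}$ has its spectrum in $[1/3,3]$. Put
$$e=(Q^0x)_F=x_F+Q^0_{FE}x_E,\qquad g=(Qx)_F-Ae=(Q_{FE}-AQ^0_{FE})x_E.$$
Completing squares shows that $|e|^2$ and $|(Qx)_F|^2$ are at most $3x^{\mathsf T}Qx$, so that $|g|^2\le Cx^{\mathsf T}Qx$. It also gives
$$x^{\mathsf T}Qx=|A^{1/2}(e+A^{-1}g)|^2+x_E^{\mathsf T}\{(Q^{-1})_{EE}\}^{-1}x_E. \tag{15}$$
The last matrix is a $(1+\delta)$-representation of $\Sigma_E$.

*Step 2: a triangular factor for $A$.* We approximate inverses by polynomials, as in Demko et al. (1984). For any principal submatrix $A_U$, put
$$\varphi_\ell(A_U)=\tfrac13\sum_{i=0}^\ell(I-A_U/3)^i,\qquad\text{so that}\quad\|\varphi_\ell(A_U)-A_U^{-1}\|\le3(8/9)^{\ell+1}.$$
This matrix links only indices within distance $\ell$ in the graph of $A$, and has at most $D^\ell$ non-zero elements in each row.

Choose $\ell\le C\log(1/\delta)$ so that the error is at most $\delta$. Colour $F$ greedily with $m\le D^\ell$ colours, so that indices of the same colour are more than $\ell$ apart. Order $F$ by its colour classes $F_1,\dots,F_m$.

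For a given $j$, let $U=F_j\cup\dots\cup F_m$ and $V=F\setminus U$. Successive conditioning in a Gaussian vector with precision $A$ gives
$$y^{\mathsf T}Ay=\sum_j(L_jy)^{\mathsf T}\Delta_j^{-1}(L_jy),\qquad L_jy=y_{F_j}+(A_U^{-1}A_{UV}y_V)_{F_j},\qquad\Delta_j=(A_U^{-1})_{F_jF_j}.$$
Each $\Delta_j$ has its spectrum in $[1/3,3]$. Replace it by $\{\varphi_\ell(A_U)\}_{F_jF_j}$, which is diagonal and within $\delta$ of it.

In $L_j$, replace $A_U^{-1}$ by $\varphi_{\ell'}(A_U)$, with $\ell'\le C\log^2(1/\delta)$ chosen so that the error is at most $\delta/m$. This changes the matrix formed by all the $L_j$ by at most $3\delta$ in norm. We obtain a lower triangular $T$, with at most $1+D^{\ell'+1}$ non-zero elements in each row, such that
$$\big|\,|Ty|^2-y^{\mathsf T}Ay\,\big|\le C\delta\,y^{\mathsf T}Ay.$$

*Step 3: elimination.* Define $Zx=T\{e+\varphi_\ell(A)g\}$. The vectors $g$ and $e-x_F$ depend only on $x_E$, so $Z$ has the required triangular form. Its rows have at most $D^{C\ell'}\le\exp\{C\log^3(1/\delta)\}$ non-zero elements. By the bounds on $e$ and $g$, $|Zx|^2$ differs from the first term of (15) by at most $C\delta\,x^{\mathsf T}Qx$. This proves the assertion about (14).

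*Step 4: iteration.* The second term of (14) is the exact marginal precision on $E$, so the construction can be repeated with $I=E$. In round $i$ use $\delta_i=c_1\varepsilon/i^2$, with $c_1$ so small that $\prod_i(1+C\delta_i)\le1+\varepsilon$. Continue until no variables remain, and place the variables of later rounds earlier in the ordering. The rows from all rounds form a triangular $(1+\varepsilon)$-representation. Its size is at most
$$n\sum_{i\ge1}(1-2^{-c-3})^{i-1}\exp\{2C\log^3(1/\delta_i)\}\le n\exp\{C'\log^3(2/\varepsilon)\},$$
because $\log^3(1/\delta_i)\le C\log^3(2/\varepsilon)+C\log^3i$. □

### B.6. The main results

PROOF (MAIN RESULT 2 AND COROLLARY 1). By Lemma 1, Theorem 2 applies to every design. A principal submatrix of $\Sigma$ is the covariance matrix of a smaller design, so the hypothesis of Theorem 3 holds. □

PROOF (MAIN RESULT 1, REMAINING IMPLICATIONS). Clearly (iii) implies (ii). Assume (i), and put
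$$\tilde f(t)=\sum_{j\in\mathbb Z}\{f(2^j)-f(2^{j+1})\}\,e^{-t^2/4^j}.$$
The terms with $2^j\ge t$ have a sum between $e^{-1}f(2t)$ and $f(t)$. By (3), the other terms sum to at most
$$Cf(t)\sum_{2^j<t}(t/2^j)^pe^{-t^2/4^j}\le Cf(t).$$
Thus $\tilde f$ lies between constant multiples of $f$. It is therefore doubling and integrable, and it is the spectral density of a scale mixture. On every design the two covariance matrices agree within a constant factor in the Loewner order. Main Result 2, applied to $\tilde f$ with $\varepsilon=1/2$, gives (iii). □

## References

Batson, J., D. A. Spielman, and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing 41*, 1704–1721.

Blumenthal, R. M. and R. K. Getoor (1960). Some theorems on stable processes. *Transactions of the American Mathematical Society 95*, 263–273.

Bolin, D. and K. Kirchner (2020). The rational SPDE approach for Gaussian random fields with general smoothness. *Journal of Computational and Graphical Statistics 29*, 274–285.

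Datta, A., S. Banerjee, A. O. Finley, and A. E. Gelfand (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *Journal of the American Statistical Association 111*, 800–812.

Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation 43*, 491–499.

Fefferman, C. (2005). A sharp form of Whitney's extension theorem. *Annals of Mathematics 161*, 509–577.

Fefferman, C., A. Israel, and G. K. Luli (2014). Sobolev extension by linear operators. *Journal of the American Mathematical Society 27*, 69–145.

Fefferman, C. and P. Shvartsman (2018). Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis 28*, 1641–1705.

Lee, Y. T., R. Peng, and D. A. Spielman (2015). Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204.

Lindgren, F., H. Rue, and J. Lindström (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach (with discussion). *Journal of the Royal Statistical Society, Series B 73*, 423–498.

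Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal 5*, 663–717.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique.

*Planar Sobolev extension and trace* (2026). Preprint, arXiv:2612.16956.

Rozanov, J. A. (1977). Markov random fields and stochastic partial differential equations. *Mathematics of the USSR-Sbornik 32*, 515–534.

Rue, H. and H. Tjelmeland (2002). Fitting Gaussian Markov random fields to Gaussian fields. *Scandinavian Journal of Statistics 29*, 31–50.

Schäfer, F., M. Katzfuss, and H. Owhadi (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing 43*, A2019–A2046.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics 39*, 811–841.

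Seeley, R. T. (1967). Complex powers of an elliptic operator. *Proceedings of Symposia in Pure Mathematics 10*, 288–307.

Shvartsman, P. (2014). Sobolev $L^2_p$-functions on closed subsets of $\mathbb R^2$. *Advances in Mathematics 252*, 22–113.

Stein, M. L. (2011). When does the screening effect hold? *Annals of Statistics 39*, 2795–2819.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society, Series B 50*, 297–312.
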